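\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Forgetting Instead of Importance Weighting:\\
Weight Decay and the Exact $\sqrt{SAT}$ Rate in Adversarial MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial online learning in which the learner does not know the probability of observing a loss. \citet{zm24} showed that a bandit algorithm need not divide by this probability, but their update is still built from it. In Markov decision processes (MDPs) with unknown transitions the probability is unavailable, and existing algorithms estimate it with confidence sets, resampling or visit counts.

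We show that no estimate is needed. A table of recent raw observations, shrunk by a constant factor in every round, can replace importance weighting. As a consequence, tabular natural actor-critic with constant step sizes and weight decay on the critic has regret $O(H^2\sqrt{SAT\log A})$ against an adaptive adversary. This holds over $T$ episodes in every MDP with $S$ states, $A$ actions and horizon $H$. The algorithm has no model, counts, bonus terms or likelihood ratios, and it takes $O(\log A)$ expected time per step. A second algorithm has pseudo-regret at most $18H^2\sqrt{SAT}$, with no logarithmic factor and no additive term. This determines the minimax rate $\Theta(\sqrt{SAT})$ for every fixed horizon, which to our knowledge was open even for stochastic losses. The dependence on $H$ is not optimal.
\end{abstract}

\section{Introduction}
Importance weighting is the standard way to learn from partial feedback against an adversary. An observed loss is divided by the probability of observing it, so that all rounds count equally in expectation. While studying incentive-compatible bandits, \citet{zm24} found that the division can be avoided. Their algorithm LB-Prod runs on the raw losses and has regret $O(\sqrt{KT\log T})$ with $K$ arms. It works because the curvature of the log-barrier cancels the importance weight. For this, the probability of observing a loss must be the very number that the algorithm maintains and updates.

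Importance weighting causes the most trouble when this condition fails. In reinforcement learning, the probability of visiting a state depends on unknown transitions. Algorithms for adversarial MDPs are therefore organized around estimating it \citep{jin20,luo21}. The optimal dependence on the number of states was reached only recently, and only up to logarithmic factors \citep{kulkarni26,levy26,li26,zhang26}.

We ask whether a learner can do without the observation probabilities altogether, and find that it can. The replacement is the most common estimator in reinforcement learning, a running average with a constant step size, combined with weight decay. Our contributions are the following.
\begin{enumerate}
\item We prove that this estimator is optimistic in sum whenever the observation probabilities do not fall faster than the table decays. For bandits this gives an incentive-compatible algorithm on raw losses with regret $O(\sqrt{KT\log K})$ (Theorem~\ref{thm:bandit}).
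\item We prove that natural actor-critic with weight decay has regret $O(H^2\sqrt{SAT\log A})$ in adversarial MDPs with unknown transitions and bandit feedback (Theorem~\ref{thm:nac}). In discounted MDPs it finds an $\varepsilon$-optimal policy after $\tilde O(SA/((1-\gamma)^5\varepsilon^2))$ updates (Theorem~\ref{thm:disc}). Neither result assumes coverage, ergodicity or exploration.
\item We give a variant with pseudo-regret at most $18H^2\sqrt{SAT}$ for all values of the parameters (Theorem~\ref{thm:ts}). For every fixed horizon this matches the lower bound up to a constant, as \citet{audibert09} did for bandits.
\end{enumerate}

\section{Problem setting and related work}
\subsection{Adversarial MDPs}
There are $A\ge2$ actions and $S$ states, split into $H$ layers. The first layer is a single state $s_1$. We write $x=(s,a)$ for a state-action pair. A fixed, unknown kernel $P(\cdot\mid x)$ leads from each layer to the next. All value functions are zero after layer $H$.

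In episode $t$ the adversary picks a loss function $\ell_t$ with values $\ell_t(x)\in[0,1]$. The choice may be random and may depend on the past. The learner follows a policy $\pi_t$, visits pairs $x_{t,1},\dots,x_{t,H}$, and sees only their losses. Its total loss is $L_t=\sum_h\ell_t(x_{t,h})$. Let $\mu^\pi(x)$ and $\mu^\pi(s)$ be the probabilities that $\pi$ visits $x$ and $s$, and let $\mu_t=\mu^{\pi_t}$. Define
\[
R_T(\pi)=\sum_{t=1}^T\big(L_t-\ip{\mu^\pi,\ell_t}\big),\qquad R_T=\max_\pi R_T(\pi),\qquad \bar R_T=\max_\pi\E[R_T(\pi)].
\]
We call $R_T$ the regret and $\bar R_T\le\E[R_T]$ the pseudo-regret. Stochastic MDPs are the case of i.i.d.\ losses, and bandits are the case $H=S=1$.

Let $\cF_t$ be generated by the first $t-1$ episodes and $\ell_1,\dots,\ell_t$, and write $\E_t=\E[\cdot\mid\cF_t]$. In the analysis we discard states that no policy reaches. We write $PV(x)=\sum_{s'}P(s'\mid x)V(s')$, and sums over $t$ run from $1$ to $T$.

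We use two elementary facts. First, telescoping along a trajectory gives, for every function $V$ on states and every policy $\pi$,
\begin{equation}\label{eq:vd}
V(s_1)-\ip{\mu^\pi,\ell}=\sum_{x=(s,a)}\mu^\pi(x)\big(V(s)-\ell(x)-PV(x)\big),\qquad\sum_x\mu^\pi(x)=H.
\end{equation}
Second, $\mu^\pi(x)$ is a sum over paths, and each path probability contains at most $H$ factors of $\pi$. So for $\epsilon\ge0$,
\begin{equation}\label{eq:stab}
\pi'\ge e^{-\epsilon}\pi\ \text{ entrywise}\quad\Longrightarrow\quad\mu^{\pi'}\ge e^{-H\epsilon}\mu^\pi\ \text{ entrywise}.
\end{equation}

\subsection{Unknown observation probabilities}
Table~\ref{tab:rates} lists bounds for this problem together with the device that stands in for $1/\mu_t$. \citet{zhang26} also obtains a near-optimal bound. The lower bound is $\Omega(H\sqrt{SAT})$ under conditions on the sizes of the parameters \citep{jin18,domingues21}. For stochastic losses it is matched up to logarithmic factors \citep{azar17,zhang24}.

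Our bounds remove these factors and, unlike that of \citet{li26}, have no additive term. They have a larger power of $H$ than the bounds of \citet{levy26} and \citet{li26}. Our power equals that of Q-learning with Hoeffding bonuses in the stochastic setting \citep{jin18}. The algorithm of \citet{levy26} is also model-free and takes $O(HA)$ amortized time per episode. Algorithm~\ref{alg:nac} takes $O(H\log A)$ expected time.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Reference & Regret & Treatment of $1/\mu_t$\\
\midrule
\citet{jin20} & $\tilde O(HS\sqrt{AT})$ & confidence set for $P$\\
\citet{luo21} & $\tilde O(H^2S\sqrt{AT})$ & confidence set, dilated bonuses\\
\citet{kulkarni26} & $\tilde O(H^{5/2}\sqrt{SAT})$ & resampling with rejection\\
\citet{levy26} & $\tilde O(H^{3/2}\sqrt{SAT})$ & visit counts in adaptive blocks\\
\citet{li26} & $\tilde O(H\sqrt{SAT})$ & estimated model, likelihood ratios\\
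\midrule
Theorem~\ref{thm:nac} & $6H^2\sqrt{SAT\log A}$ & forgetting\\
Theorem~\ref{thm:ts} (pseudo-regret) & $18H^2\sqrt{SAT}$ & forgetting, own action probabilities\\
\bottomrule
\end{tabular}
\caption{Adversarial MDPs with unknown transitions and bandit feedback. Additive terms of earlier bounds are omitted.}
\label{tab:rates}
\end{table}

The closest earlier idea is geometric resampling \citep{neu16}, which estimates an inverse probability by a waiting time. \citet{kulkarni26} wait for a revisit in later episodes and spread the loss over the wait. \citet{li26} deliver each loss gradually with a decreasing weight, and they also use temporal-difference errors. Both correct for the change of policy during the wait by likelihood ratios. Our table also reuses an observation until it is overwritten. What we add is that a constant decay is the only correction needed, and that this remains true when the observations are bootstrapped from the table itself.

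\subsection{Actor-critic methods}
Running an experts algorithm in each state goes back to \citet{evendar09}. Exponential weights on a temporal-difference critic is the tabular form of natural actor-critic \citep{kakade01,peters08}. Regret bounds for such methods usually rely on exploration bonuses, and we borrow the use of \eqref{eq:vd} from that literature \citep{cai20,shani20}.

Analyses without bonuses typically assume that the policies explore well, and their constants depend on the MDP \citep{agarwal21,kumar24}. \citet{hamza26} obtain the rate $\varepsilon^{-2}$ under weakened assumptions. \citet{kumar24} suggest, for a vanilla policy gradient actor, that a constant critic step size and a bound on the critic's bias alone could give the rate $\varepsilon^{-2}$. Theorem~\ref{thm:disc} proves a statement of this kind for the natural actor. Favouring pairs that have not been tried recently is an old heuristic \citep{sutton90}.

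\section{Replacing importance weights by forgetting}\label{sec:forget}
Consider one entry of a table. In round $t$ it is observed if $I_t=1$ and not observed if $I_t=0$. The observation is $y_t\in[0,B]$. Both $I_t$ and $I_ty_t$ are $\cF_{t+1}$-measurable, and
\[
\E_t[I_t]=p_t,\qquad\E_t[I_ty_t]=p_t\bar y_t
\]
for an $\cF_t$-measurable $\bar y_t\in[0,B]$. Given a step size $\alpha\in(0,1]$ and a decay factor $\beta\in(0,1)$, set $Q_1=0$ and
\begin{equation}\label{eq:forget}
\tilde Q_t=Q_t+\alpha I_t(y_t-Q_t),\qquad Q_{t+1}=\beta\tilde Q_t.\tag{Forget}
\end{equation}
The rule does not involve $p_t$, and $Q_t$ stays in $[0,B]$.

The first lemma shows that the table underestimates in sum. We state it abstractly for later use. For \eqref{eq:forget}, apply it with $z_t=Q_t$ and $d_t=\alpha(\bar y_t-Q_t)$.

\begin{lemma}[Optimism]\label{lem:opt}
Let $z_t\ge0$, $p_t>0$ and $d_t$ be bounded and $\cF_t$-measurable, with $z_1=0$ and $p_1$ deterministic. Suppose that for some random variables $\tilde z_t\ge0$,
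\[
\E_t[\tilde z_t]=z_t+p_td_t,\qquad z_{t+1}\le\beta\tilde z_t,\qquad p_{t+1}\ge\beta p_t.
\]
Then $\E[\sum_td_t]\ge0$.
\end{lemma}
\begin{proof}
The ratios $z_t/p_t$ are bounded because $p_t\ge\beta^{t-1}p_1$. They satisfy
\[
\E_t\Big[\frac{z_{t+1}}{p_{t+1}}\Big]\le\frac{\E_t[\tilde z_t]}{p_t}=\frac{z_t}{p_t}+d_t.
\]
Take expectations, sum over $t$, and use $z_1=0\le z_{T+1}$.
\end{proof}

The second lemma shows that the underestimate is small in the rounds in which the entry is observed.

\begin{lemma}[Cost]\label{lem:cost}
On every sample path, \eqref{eq:forget} satisfies $\sum_tI_t(y_t-Q_t)\le\frac B\alpha\big(1+(1-\beta)T\big)$.
\end{lemma}
\begin{proof}
We have $\alpha\sum_tI_t(y_t-Q_t)=\sum_t(\tilde Q_t-Q_t)=\tilde Q_T+(1-\beta)\sum_{t<T}\tilde Q_t$.
\end{proof}

These two lemmas already solve the bandit problem with $K\ge2$ arms. Keep one entry per arm, with $\alpha=1$ and $\beta=1-\eta$. Thus $Q_{t,i}$ is the last observed loss of arm $i$, discounted by its age. Start from the uniform distribution, play $a_t\sim\pi_t$, and feed the table to Prod \citep{cesa07}:
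\begin{equation}\label{eq:prod}
\pi_{t+1,i}=\pi_{t,i}\big(1+\eta(\ip{\pi_t,Q_{t+1}}-Q_{t+1,i})\big).\tag{F-Prod}
\end{equation}
The update is affine in the observed loss, and the slope for the played arm is negative. It is therefore incentive-compatible in the sense of \citet{freeman20} and \citet{zm24}.

\begin{theorem}\label{thm:bandit}
For $\eta\le\frac12$, \eqref{eq:prod} has $\bar R_T\le\frac{\log K}{\eta}+\eta(K+1)T+K$. For $T\ge2$ and the best $\eta$ this is $2\sqrt{(K+1)T\log K}+K$.
\end{theorem}
\begin{proof}
Fix an arm $i$. From $\pi_{T,i}\le1$ and $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$ we get
\[
\sum_{t<T}\big(\ip{\pi_t,Q_{t+1}}-Q_{t+1,i}\big)\le\frac{\log K}\eta+\eta T.
\]
The difference $\ip{\pi_t-\pi_{t+1},Q_{t+1}}$ is $\eta$ times a variance, hence nonnegative. As $Q_1=0$, the same bound holds for $\sum_t(\ip{\pi_t,Q_t}-Q_{t,i})$. Now write
\[
\E\Big[\sum_t(\ell_{t,a_t}-\ell_{t,i})\Big]=\E\Big[\sum_t(\ell_{t,a_t}-Q_{t,a_t})+\sum_t(\ip{\pi_t,Q_t}-Q_{t,i})+\sum_t(Q_{t,i}-\ell_{t,i})\Big].
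\]
The first sum is at most $K(1+\eta T)$ by Lemma~\ref{lem:cost}. The third has nonpositive expectation by Lemma~\ref{lem:opt}, since $\pi_{t+1,i}\ge(1-\eta)\pi_{t,i}$.
\end{proof}

For high-probability bounds we use the following version of Lemma~\ref{lem:opt}, which is proved in Appendix~\ref{app:exp}.

\begin{lemma}\label{lem:exp}
Let $\beta=e^{-\lambda}$ and $\zeta=\lambda/(4\alpha)$. If $p_{t+1}+\zeta\ge e^{-\lambda/2}(p_t+\zeta)$ for all $t$, then \eqref{eq:forget} satisfies
\[
\E\Big[\exp\Big(\frac\zeta B\sum_t(Q_t-\bar y_t)\Big)\Big]\le1.
\]
\end{lemma}

\subsection{Intuition on forgetting}
Take $\alpha=1$. An observation made with probability $p$ stays in the table for about $1/p$ rounds, so waiting supplies its importance weight. If $p$ falls during the wait, the observation is counted too often. The decay cancels the largest possible excess.

For constant $p$ and $\bar y$, the stationary mean of $Q_t$ is $\bar y\,p/(p+\beta^{-1}-1)$. This is the mean of the implicit exploration estimator \citep{kocak14,neu15}. To first order it equals $\bar y(1-\eta/p)$, which is the loss bias that \citet{zm24} use to repair the algorithm of \citet{freeman20}. Forgetting produces both the weight and the bias without reference to $p$.

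\section{Adversarial MDPs with natural actor-critic}\label{sec:nac}
By \eqref{eq:stab}, a slowly changing policy has slowly changing visitation probabilities, whatever $P$ is. So the lemmas of Section~\ref{sec:forget} apply to every state-action pair. They allow $\bar y_t$ to depend on the past in any way, so the observation can be a bootstrapped target. The result is Algorithm~\ref{alg:nac}. Apart from line~\ref{line:decay}, it is natural actor-critic with a SARSA critic.

\begin{algorithm}[ht]
\caption{NAC-WD (natural actor-critic with weight decay)}\label{alg:nac}
\DontPrintSemicolon
\textbf{Input:} critic step $\alpha\in(0,1]$, actor step $\eta$, decay rate $\lambda$. Set $Q_1=0$ and $\pi_1$ uniform.\;
\For{$t=1,\dots,T$}{
Run $\pi_t$. Let $I_t(x)$ indicate that $x$ is visited.\;
Form the targets $y_t(x_{t,h})=\ell_t(x_{t,h})+Q_t(x_{t,h+1})$.\;
Critic: $\tilde Q_t(x)=Q_t(x)+\alpha I_t(x)\big(y_t(x)-Q_t(x)\big)$ for all $x$.\;
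Weight decay: $Q_{t+1}=e^{-\lambda}\tilde Q_t$.\label{line:decay}\;
Actor: $\pi_{t+1}(a\mid s)\propto\pi_t(a\mid s)\exp(-\eta Q_t(s,a))$ for all $(s,a)$.\;
}
\end{algorithm}

\begin{theorem}\label{thm:nac}
Let $N=SA/\alpha$, $\eta=\frac1H\sqrt{\log A/(NT)}$ and $\lambda=2\eta H^2$. In every MDP and against every adaptive adversary, NAC-WD satisfies
\[
\E[R_T]\le6H^2\sqrt{NT\log A}.
\]
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R_T\le6H^2\sqrt{NT\log A}+3H\sqrt{NT/\log A}\,\log(2/\delta).
\]
The algorithm can be run with $O(SA)$ stored numbers and $O(\log A)$ expected operations on real numbers per step.
\end{theorem}
The bound is best for $\alpha=1$, where each entry holds a single sample.

\subsection{Analysis of NAC-WD}
By induction, $Q_t(x)$ and $y_t(x)$ lie in $[0,H-h+1]$ for $x$ in layer $h$. Let $V_t(s)=\sum_a\pi_t(a\mid s)Q_t(s,a)$. By the Markov property, entry $x$ follows \eqref{eq:forget} with
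\[
B=H,\qquad p_t=\mu_t(x),\qquad\bar y_t(x)=\ell_t(x)+PV_t(x).
\]
Let $D(x)=\sum_t(Q_t(x)-\bar y_t(x))$. The next lemma controls $D$ for all comparators at once, without a union bound over states.

\begin{lemma}\label{lem:all}
There is a random variable $W>0$ with $\E[W]\le1$ such that all policies $\pi$ satisfy $\ip{\mu^\pi,D}\le\frac{2\alpha}\eta(H\log A+\log W)$.
\end{lemma}
\begin{proof}
The normalizing constant of the actor is at most one, so $\pi_{t+1}\ge e^{-\eta H}\pi_t$. By \eqref{eq:stab}, $\mu_{t+1}\ge e^{-\lambda/2}\mu_t$. Lemma~\ref{lem:exp} then gives $\E[e^{\theta D(x)}]\le1$ for $\theta=\eta H/(2\alpha)$. Put
\[
W=\frac1H\sum_x\mu_1(x)e^{\theta D(x)},
\]
so that $\E[W]\le1$. Every policy satisfies $\pi\le A\pi_1$, hence $\mu^\pi\le A^H\mu_1$. Jensen's inequality for the distribution $\mu^\pi/H$ gives $\exp(\frac\theta H\ip{\mu^\pi,D})\le A^HW$. Take logarithms.
\end{proof}

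We also need the standard bound for exponential weights \citep[Theorem~2.2]{cesa06}. If $Q_t\in[0,B]$ for all $t$, then on every sample path and for every $(s,a)$,
\begin{equation}\label{eq:hedge}
\sum_t\big(V_t(s)-Q_t(s,a)\big)\le\frac{\log A}\eta+\frac{\eta B^2T}8.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nac}]
\textbf{Regret.} If $T\le4N$, both bounds follow from $R_T\le HT$. Assume $T>4N$. By \eqref{eq:vd},
\begin{align*}
R_T(\pi)={}&\sum_t\big(L_t-Q_t(x_{t,1})\big)+\sum_t\big(Q_t(x_{t,1})-V_t(s_1)\big)\\
&+\sum_{x=(s,a)}\mu^\pi(x)\sum_t\big(V_t(s)-Q_t(x)\big)+\ip{\mu^\pi,D}.
\end{align*}
We bound the four terms uniformly in $\pi$.

The temporal-difference errors of an episode telescope, so
\[
L_t-Q_t(x_{t,1})=\sum_xI_t(x)\big(y_t(x)-Q_t(x)\big).
\]
By Lemma~\ref{lem:cost} and $1-e^{-\lambda}\le\lambda$, the first term is at most $NH(1+2\eta H^2T)$.

The second term is a martingale whose increments lie in intervals of length $H$. It has mean zero. By Hoeffding's lemma and Markov's inequality, it is at most $\eta H^2T/8+\log(2/\delta)/\eta$ with probability at least $1-\delta/2$.

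The third term is at most $H\log A/\eta+\eta H^3T/8$ by \eqref{eq:hedge}. The fourth is bounded by Lemma~\ref{lem:all}. There $\E[\log W]\le0$, and $W\le2/\delta$ with probability at least $1-\delta/2$.

Hence $\E[R_T]\le G$, and $R_T\le G+3\log(2/\delta)/\eta$ with probability at least $1-\delta$, where
\[
G=\frac{3H\log A}\eta+\eta H^3T\Big(2N+\frac14\Big)+NH\le\Big(3+\frac{17}8+\frac1{2\sqrt{\log2}}\Big)H^2\sqrt{NT\log A}.
\]
We used $N\ge2$ and $T>4N$. The constant is less than $6$.

\textbf{Running time.} Let $\beta=e^{-\lambda}$ and $\Gamma_t=\sum_{u<t}Q_u+Q_t/(1-\beta)$. Then $\Gamma_{t+1}-\Gamma_t=\frac\beta{1-\beta}(\tilde Q_t-Q_t)$, so $\Gamma_t(x)$ changes only when $x$ is visited. Store each entry of $Q$ with the time of its last update, and apply the decay when it is read. In each state, keep the numbers $e^{-\eta\Gamma_t(s,a)}$ in a binary tree of partial sums.

To sample from $\pi_t(\cdot\mid s)$, propose $a$ in proportion to these numbers and accept it with probability $\exp(-\eta(H-Q_t(s,a))/(1-\beta))$. The accepted action has law proportional to $\exp(-\eta\sum_{u<t}Q_u(s,a))$, as required. Since $\eta H/(1-\beta)\le\eta H(1+1/\lambda)\le\frac32$, the expected number of proposals is at most $e^{3/2}$. Each proposal and each update costs $O(\log A)$.
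\end{proof}

\subsection{Intuition of NAC-WD}
The critic is never accurate. With $\alpha=1$ its error can be of order $H$ in every episode. This does no harm, because the actor sees only $\sum_tQ_t$ and the proof uses only one-sided bounds on sums.

An entry that has not been visited for a while decays towards zero, the smallest possible loss. Bootstrapping passes this low value to earlier layers and draws the policy back. This takes the place of the dilated bonuses of \citet{luo21}. Both ingredients are needed, as we prove in Appendix~\ref{app:nac}.

\begin{proposition}\label{prop:needed}
(a) Replace the target in Algorithm~\ref{alg:nac} by the Monte Carlo return $\sum_{k\ge h}\ell_t(x_{t,k})$. For all $\alpha,\eta,\lambda,T$ there is a deterministic MDP with fixed losses and $2H-1$ states on which $\bar R_T\ge T(1-T/A^H)$.

(b) Let $\alpha=1$ and $\lambda=0$. For every large $T$ and every $\eta$ there is a two-armed loss sequence on which $\bar R_T=\Omega(T/\log T)$, with an absolute constant.
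\end{proposition}

\subsection{Discounted MDPs}
Consider any finite MDP, not necessarily layered, with a fixed loss $\ell(x)\in[0,1]$, discount factor $\gamma<1$ and an arbitrary initial distribution. Let $B=1/(1-\gamma)$. Let $d^\pi$ be the law of the pair visited by $\pi$ at an independent time $\tau\ge1$ with $\Pr(\tau>k)=\gamma^k$. The discounted loss is $J(\pi)=B\ip{d^\pi,\ell}$.

We use the usual on-policy sampling model \citep{agarwal21,kumar24}. Iteration $t$ draws one pair $x_t\sim d^{\pi_t}$ and the pair $x_t'$ that follows it under $P$ and $\pi_t$. This takes $O(B)$ steps in expectation. NAC-WD updates the single entry $x_t$ with target $\ell(x_t)+\gamma Q_t(x'_t)$, and is otherwise unchanged.

\begin{theorem}\label{thm:disc}
Let $T\ge2$, $N=SA/\alpha$, $n=\lceil B\log(2T)\rceil$, $\eta=\frac1B\sqrt{\log A/(NnT)}$ and $\lambda=2\eta Bn$. Then
\[
\frac1T\sum_t\E[J(\pi_t)]-\min_\pi J(\pi)\le4B^2\sqrt{\frac{Nn\log A}T}.
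\]
\end{theorem}
For constant $\alpha$, a uniformly chosen iterate is thus $\varepsilon$-optimal in expectation after $\tilde O(SAB^5/\varepsilon^2)$ iterations. The proof is in Appendix~\ref{app:nac}.

\section{The minimax rate without logarithms}\label{sec:ts}
In bandits, the factor $\sqrt{\log A}$ is removed by the $1/2$-Tsallis entropy \citep{audibert09}. A direct substitution does not suffice in our proof. A Tsallis actor can move large probabilities about $\sqrt A$ times faster, so the later layers must decay faster, and Lemma~\ref{lem:cost} charges for this at all $SA$ entries. We therefore make the critic sparse, so that the entries of a state sum to $O(H\sqrt A)$ on average.

\subsection{TS-AC}
Write $r_t(s,a)=\sqrt{\pi_t(a\mid s)}$. Algorithm~\ref{alg:ts} keeps two tables of raw targets. The table $q$ feeds the actor, and each visit to a state partly erases the entries of the actions that were not played. The table $v$ holds only the latest target of each state and is used for bootstrapping.

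The actor is follow the regularized leader with the hybrid regularizer that \citet{zs20} use for delayed feedback:
\[
F(p)=\sum_af(p_a),\qquad f(z)=-4\sqrt z+\kappa z\log z,\qquad\kappa=3A^{1/3}.
\]
Like TS-Prod of \citet{zm24}, the algorithm divides by the square root of its own action probabilities. It does not use or estimate the probability of reaching a state.

\begin{algorithm}[ht]
\caption{TS-AC (Tsallis actor-critic)}\label{alg:ts}
\DontPrintSemicolon
\textbf{Input:} $\eta$. Set $\lambda=\eta H^2$, $c=e^{2\lambda}-1$, $q_1=v_1=0$ and $\pi_1$ uniform.\;
\For{$t=1,\dots,T$}{
Let $V_t(s)=\sum_av_t(s,a)$ and $g_t=q_t/r_t$. Set $\tilde q_t=q_t$ and $\tilde v_t=v_t$. Run $\pi_t$.\;
\For{\textnormal{each transition $(s,a,s')$ of the episode}}{
Set $\tilde q_t(s,a)=\tilde v_t(s,a)=\ell_t(s,a)+V_t(s')$.\;
For $a'\ne a$, set $\tilde q_t(s,a')=q_t(s,a')/(1+r_t(s,a'))$ and $\tilde v_t(s,a')=0$.\;
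}
For all $s$, let $\pi_{t+1}(\cdot\mid s)$ minimize $\eta\sum_{u\le t}\ip{p,g_u(s,\cdot)}+F(p)$ over distributions $p$.\;
Decay: $q_{t+1}=e^{-\lambda}\tilde q_t$ and $v_{t+1}=\tilde v_t/(1+c/r_{t+1})$.\;
}
\end{algorithm}

\begin{theorem}\label{thm:ts}
With $\eta=1/(H\sqrt{ST})$, TS-AC satisfies
\[
\bar R_T\le18H^2\sqrt{SAT}
\]
in every MDP and against every adversary. Consequently, for each fixed $H\ge2$ and all $S\ge2H$, $A\ge2$ and $T\ge SA$, the minimax pseudo-regret is $\Theta(\sqrt{SAT})$, for both stochastic and adversarial losses.
\end{theorem}

\subsection{Analysis of TS-AC}
At most one entry of $v_t(s,\cdot)$ is nonzero. By induction, all targets in layer $h$ therefore lie in $[0,H-h+1]$. The decay factor of $v$ is at most $1/(1+c)=e^{-2\lambda}$, so
\begin{equation}\label{eq:order}
0\le v_t\le q_t\le H,\qquad0\le\tilde v_t\le\tilde q_t\le H.
\end{equation}
The losses $g_t$ can be large. We first show that the policy still moves slowly in both directions.

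\begin{lemma}\label{lem:slow}
For all $t$ and $(s,a)$, we have $e^{-\eta H}\le\pi_{t+1}(a\mid s)/\pi_t(a\mid s)\le e^{\eta H}$.
\end{lemma}
\begin{proof}
Fix a state and drop it from the notation. The function $f'(z)=-2/\sqrt z+\kappa(1+\log z)$ is a sum of two increasing concave functions. The iterates are interior, so for some $\nu$ and all $a$,
\begin{equation}\label{eq:kkt}
f'(\pi_{t+1}(a))-f'(\pi_t(a))=\eta(\nu-g_t(a)).
\end{equation}
Here $\nu\ge0$, since otherwise every probability would decrease.

\emph{Lower bound.} If $\pi_{t+1}(a)<\pi_t(a)$, then \eqref{eq:kkt} gives $2/r_{t+1}(a)-2/r_t(a)\le\eta g_t(a)$. Thus $r_t(a)/r_{t+1}(a)\le1+\eta q_t(a)/2\le e^{\eta H/2}$.

\emph{Upper bound.} Concavity of $f'$ gives $\pi_{t+1}(a)-\pi_t(a)\ge\eta(\nu-g_t(a))/f''(\pi_t(a))$, where $1/f''(z)=z/(z^{-1/2}+\kappa)$. The left-hand sides sum to zero. Together with Jensen's inequality and $\sum_ar_t(a)\le\sqrt A$, this yields
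\[
\frac\nu{\sqrt A+\kappa}\le\sum_a\frac\nu{f''(\pi_t(a))}\le\sum_a\frac{g_t(a)}{f''(\pi_t(a))}\le\frac1\kappa\sum_ar_t(a)q_t(a).
\]
If $\pi_{t+1}(a)>\pi_t(a)$, then \eqref{eq:kkt} gives $\kappa\log(\pi_{t+1}(a)/\pi_t(a))\le\eta\nu$. Moreover $(1+\log A)(\sqrt A+\kappa)\le\kappa^2$, because $1+\log A\le\min\{3A^{1/6},2A^{1/3}\}$. So the upper bound at time $t$ follows from
\begin{equation}\label{eq:harm}
\sum_ar_t(a)q_t(a)\le H(1+\log A).
\end{equation}

We prove the following claim by induction on $t$. If $a$ was played before episode $t$, and the state has had $k$ further visits since its last play, then $r_t(a)q_t(a)\le H/(k+1)$. Distinct actions have distinct values of $k$, and unplayed actions have $q_t(a)=0$. The claim therefore implies \eqref{eq:harm}.

The claim is vacuous at $t=1$. Suppose it holds at $t$. Then the upper bound holds at $t$, and so $r_{t+1}q_{t+1}\le e^{\eta H/2-\lambda}r_t\tilde q_t\le r_t\tilde q_t$. If the state is not visited, then $r_t\tilde q_t=r_tq_t$. If $a$ is played, then $r_t(a)\tilde q_t(a)\le H$. If another action is played, put $u=r_t(a)q_t(a)$. Since $r_t(a)\ge u/H$,
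\[
r_t(a)\tilde q_t(a)=\frac u{1+r_t(a)}\le\frac u{1+u/H}\le\frac H{k+2}.
\]
In each case the claim holds at $t+1$.
\end{proof}

Now fix a pair $x=(s,a)$ and drop it from the notation. Let $m_t=\mu_t(s)$ and $\bar y_t=\ell_t(x)+PV_t(x)\in[0,H]$. A path to $s$ contains at most $H-1$ actions. By Lemma~\ref{lem:slow}, each of $m_t$, $r_t$, $m_tr_t$ and $m_tr_t^2$ changes by a factor in $[e^{-\lambda},e^\lambda]$ per episode. Given a visit to $s$, the action $a$ is played with probability $r_t^2$. Using $(1-r_t^2)/(1+r_t)=1-r_t$, we obtain
\begin{equation}\label{eq:drift}
\E_t[\tilde q_t]=q_t+m_t(r_t^2\bar y_t-r_tq_t),\qquad\E_t[\tilde v_t]=v_t+m_t(r_t^2\bar y_t-v_t).
\end{equation}

\begin{lemma}\label{lem:three}
Every pair satisfies
\begin{align}
\E\Big[\sum_t(g_t-\bar y_t)\Big]&\le0,\label{eq:i}\\
\E\Big[\sum_tv_t/r_t\Big]&\le H\,\E\Big[\sum_tr_t\Big],\label{eq:ii}\\
\E\Big[\sum_t(v_t-r_tq_t)\Big]&\le(1+1/c)\,H\,\E[r_{T+1}].\label{eq:iii}
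\end{align}
\end{lemma}
\begin{proof}
The first two bounds follow from \eqref{eq:drift} and Lemma~\ref{lem:opt} with $\beta=e^{-\lambda}$. For \eqref{eq:i} take $(z_t,p_t,d_t)=(q_t,\,m_tr_t^2,\,\bar y_t-g_t)$. For \eqref{eq:ii} take $(z_t,p_t,d_t)=(v_t,\,m_tr_t,\,r_t\bar y_t-v_t/r_t)$.

For \eqref{eq:iii}, let $b_t=c/r_t$ and $\Delta_t=v_t-r_tq_t$, and define
\[
\Phi_t=\frac{(1+c)q_t-(1+b_t)v_t}{m_t+b_t}=\frac{q_t-v_t-b_t\Delta_t}{m_t+b_t}.
\]
By \eqref{eq:drift},
\[
\Phi_t+\Delta_t=\frac{q_t-v_t+m_t\Delta_t}{m_t+b_t}=\E_t\Big[\frac{\tilde q_t-\tilde v_t}{m_t+b_t}\Big].
\]
The last numerator is nonnegative by \eqref{eq:order}, and $m_{t+1}+b_{t+1}\le e^\lambda(m_t+b_t)$. Hence
\[
\frac{\tilde q_t-\tilde v_t}{m_t+b_t}\le\frac{e^\lambda(\tilde q_t-\tilde v_t)}{m_{t+1}+b_{t+1}}\le\frac{e^\lambda\tilde q_t-\tilde v_t}{m_{t+1}+b_{t+1}}=\Phi_{t+1},
\]
because $e^\lambda\tilde q_t=(1+c)q_{t+1}$ and $\tilde v_t=(1+b_{t+1})v_{t+1}$. As $\Phi_1=0$, we get $\E[\sum_t\Delta_t]\le\E[\Phi_{T+1}]$. Finally, $\Phi_{T+1}\le(1+c)H/b_{T+1}=(1+1/c)Hr_{T+1}$.
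\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
If $T<4H^2S$, then $\bar R_T\le HT\le2H^2\sqrt{ST}$. Otherwise $S\le T$ and $\lambda=H/\sqrt{ST}\le\frac12$, which gives $c\le4\lambda$ and $1+1/c\le1/\lambda$. We split the regret at $\sum_tV_t(s_1)$ and use $\sum_ar_t(s,a)\le\sqrt A$ throughout.

\textbf{Learner.} At a visited state, $\sum_a\tilde v_t(s,a)$ equals the target. Telescoping along the episode gives $L_t-V_t(s_1)=\sum_x(\tilde v_t(x)-v_t(x))$. Also $\tilde v_t-v_{t+1}=cv_{t+1}/r_{t+1}$. Therefore
\[
\sum_t\big(L_t-V_t(s_1)\big)=\sum_x\tilde v_T(x)+c\sum_x\sum_t\frac{v_t(x)}{r_t(x)}.
\]
By \eqref{eq:ii}, the expectation is at most $SH+cHS\sqrt A\,T\le5H^2\sqrt{SAT}$.

\textbf{Comparator.} Fix $(s,a)$, and write $\pi_t$ and $g_t$ for the vectors at $s$. Note that $\ip{\pi_t,g_t}=\sum_{a'}r_t(s,a')q_t(s,a')\le H\sqrt A$. The range of $F$ on the simplex is at most $4\sqrt A+\kappa\log A\le11\sqrt A$. Lemma~\ref{lem:slow} gives $\pi_t-\pi_{t+1}\le\eta H\pi_t$. The be-the-leader inequality \citep[Lemma~3.1]{cesa06} now yields
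\[
\sum_t\big(\ip{\pi_t,g_t}-g_t(s,a)\big)\le\frac{11\sqrt A}\eta+\sum_t\ip{\pi_t-\pi_{t+1},g_t}\le\frac{11\sqrt A}\eta+\eta H^2\sqrt A\,T.
\]
Summing \eqref{eq:iii} over the actions at $s$ gives $\E[\sum_t(V_t(s)-\ip{\pi_t,g_t})]\le H\sqrt A/\lambda$. Adding these two bounds and \eqref{eq:i},
\[
\E\Big[\sum_t\big(V_t(s)-\bar y_t(s,a)\big)\Big]\le\frac{H\sqrt A}\lambda+\frac{11\sqrt A}\eta+\eta H^2\sqrt A\,T\le13H\sqrt{SAT}.
\]
By \eqref{eq:vd}, every fixed policy satisfies $\E[\sum_t(V_t(s_1)-\ip{\mu^\pi,\ell_t})]\le13H^2\sqrt{SAT}$.

The two parts sum to $18H^2\sqrt{SAT}$. The matching lower bound is standard, and Appendix~\ref{app:lower} derives it for the stated range.
\end{proof}

\section{Discussion}
To learn from partial feedback against an adversary, it is enough to know how fast the observation probabilities can change. Their values are not needed. In MDPs the speed is controlled by the learner's own step size. This is why weight decay makes natural actor-critic a no-regret algorithm. The analysis needs no confidence intervals, which is what allows the exact rate in $S$, $A$ and $T$.

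Our bounds exceed the lower bound by a factor of $H$, so for long horizons and large $T$ the bounds of \citet{levy26} and \citet{li26} can be smaller. Part of the loss comes from \eqref{eq:stab}, which lets all actions on a path lose probability at the maximal rate at once. We do not know whether $O(H\sqrt{SAT})$ holds with an absolute constant. Another open question concerns function approximation. Lemma~\ref{lem:opt} treats one entry at a time, and decay towards zero need not be optimistic once entries share parameters.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2021)]{agarwal21} A.~Agarwal, S.~Kakade, J.~Lee and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem[Audibert and Bubeck(2009)]{audibert09} J.-Y.~Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
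\bibitem[Auer et~al.(2002)]{auer02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem[Azar et~al.(2017)]{azar17} M.~G.~Azar, I.~Osband and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem[Cai et~al.(2020)]{cai20} Q.~Cai, Z.~Yang, C.~Jin and Z.~Wang. Provably efficient exploration in policy optimization. \emph{ICML}, 2020.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesa06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Cesa-Bianchi et~al.(2007)]{cesa07} N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 2007.
\bibitem[Domingues et~al.(2021)]{domingues21} O.~D.~Domingues, P.~M\'enard, E.~Kaufmann and M.~Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. \emph{ALT}, 2021.
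\bibitem[Even-Dar et~al.(2009)]{evendar09} E.~Even-Dar, S.~Kakade and Y.~Mansour. Online Markov decision processes. \emph{Math. Oper. Res.}, 2009.
\bibitem[Freeman et~al.(2020)]{freeman20} R.~Freeman, D.~Pennock, C.~Podimata and J.~Wortman Vaughan. No-regret and incentive-compatible online learning. \emph{ICML}, 2020.
\bibitem[Hamza and Chen(2026)]{hamza26} I.~Hamza and Z.~Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639, 2026.
\bibitem[Jin et~al.(2018)]{jin18} C.~Jin, Z.~Allen-Zhu, S.~Bubeck and M.~Jordan. Is Q-learning provably efficient? \emph{NeurIPS}, 2018.
\bibitem[Jin et~al.(2020)]{jin20} C.~Jin, T.~Jin, H.~Luo, S.~Sra and T.~Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. \emph{ICML}, 2020.
\bibitem[Kakade(2001)]{kakade01} S.~Kakade. A natural policy gradient. \emph{NeurIPS}, 2001.
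\bibitem[Koc\'ak et~al.(2014)]{kocak14} T.~Koc\'ak, G.~Neu, M.~Valko and R.~Munos. Efficient learning by implicit exploration in bandit problems with side observations. \emph{NeurIPS}, 2014.
\bibitem[Kulkarni et~al.(2026)]{kulkarni26} A.~Kulkarni, K.~Nguyen, W.~Chang and Y.~Dai. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.
\bibitem[Kumar et~al.(2024)]{kumar24} N.~Kumar, P.~Agrawal, G.~Ramponi, K.~Y.~Levy and S.~Mannor. On the convergence of single-timescale actor-critic. arXiv:2410.08868, 2024.
\bibitem[Levy et~al.(2026)]{levy26} O.~Levy, A.~Rosenberg, A.~Cohen and Y.~Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.
\bibitem[Li and Tsuchiya(2026)]{li26} M.~Li and T.~Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
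\bibitem[Luo et~al.(2021)]{luo21} H.~Luo, C.-Y.~Wei and C.-W.~Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. \emph{NeurIPS}, 2021.
\bibitem[Neu(2015)]{neu15} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.
\bibitem[Neu and Bart\'ok(2016)]{neu16} G.~Neu and G.~Bart\'ok. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. \emph{JMLR}, 2016.
\bibitem[Peters and Schaal(2008)]{peters08} J.~Peters and S.~Schaal. Natural actor-critic. \emph{Neurocomputing}, 2008.
\bibitem[Shani et~al.(2020)]{shani20} L.~Shani, Y.~Efroni, A.~Rosenberg and S.~Mannor. Optimistic policy optimization with bandit feedback. \emph{ICML}, 2020.
\bibitem[Sutton(1990)]{sutton90} R.~Sutton. Integrated architectures for learning, planning, and reacting based on approximating dynamic programming. \emph{ICML}, 1990.
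\bibitem[Zhang(2026)]{zhang26} M.~Zhang. B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
\bibitem[Zhang et~al.(2024)]{zhang24} Z.~Zhang, Y.~Chen, J.~Lee and S.~Du. Settling the sample complexity of online reinforcement learning. \emph{COLT}, 2024.
\bibitem[Zimmert and Marinov(2024)]{zm24} J.~Zimmert and T.~V.~Marinov. Incentive-compatible bandits: Importance weighting no more. arXiv:2405.06480, 2024.
\bibitem[Zimmert and Seldin(2020)]{zs20} J.~Zimmert and Y.~Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. \emph{AISTATS}, 2020.
\end{thebibliography}

\appendix
\section{Missing proofs of Section~\ref{sec:forget}}\label{app:exp}
\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Let
\[
Z_t=\frac{Q_t}{p_t+\zeta},\qquad\xi_t=\frac{I_t(y_t-Q_t)}{p_t+\zeta},\qquad\theta=\frac\zeta B.
\]
The hypothesis gives $e^{\lambda/2}Z_{t+1}\le\tilde Q_t/(p_t+\zeta)=Z_t+\alpha\xi_t$. Sum over $t$, and use $e^{\lambda/2}\ge1+2\alpha\zeta$ and $\sum_tZ_{t+1}\ge\sum_tZ_t$. This shows that on every path
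\begin{equation}\label{eq:path}
\sum_t(\xi_t-2\zeta Z_t)\ge0.
\end{equation}
Next, $\theta\xi_t\le1$, and $e^z\le1+z+z^2$ for $z\le1$. Since $(y_t-Q_t)^2\le B(y_t+Q_t)$, we have $\theta\,\E_t[\xi_t^2]\le\zeta(\bar y_t+Q_t)/(p_t+\zeta)$. Therefore
\[
\log\E_t[e^{\theta\xi_t}]\le\theta\,\frac{p_t(\bar y_t-Q_t)+\zeta(\bar y_t+Q_t)}{p_t+\zeta}=\theta(\bar y_t-Q_t+2\zeta Z_t).
\]
Iterated conditioning gives $\E[\exp(\theta\sum_t(\xi_t-2\zeta Z_t+Q_t-\bar y_t))]\le1$. The claim follows from \eqref{eq:path}.
\end{proof}

\section{Missing proofs of Section~\ref{sec:nac}}\label{app:nac}
\subsection{Necessity of bootstrapping and decay}
\begin{proof}[Proof of Proposition~\ref{prop:needed}]
(a) Each layer $h$ has a good state $s_h$, and each layer $h\ge2$ also has a bad state. Draw $a_1^*,\dots,a_H^*$ independently and uniformly. The pair $(s_h,a_h^*)$ leads to $s_{h+1}$, and all other pairs lead to the next bad state. All losses are $1$, except that $\ell(s_H,a_H^*)=0$.

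First run the algorithm with this last loss also set to $1$. Every target in layer $h$ is then $H-h+1$. So the actions taken at $s_h$ depend only on the times of the visits to $s_h$ and on the randomness used at $s_h$. These are independent of $a_h^*$. The expected number of plays of $(s_h,a_h^*)$ is therefore $1/A$ times the expected number of visits to $s_h$. By induction, $(s_H,a_H^*)$ is played $T/A^H$ times in expectation.

The runs with the two loss functions agree until this pair is played. So in the true MDP it is never played with probability at least $1-T/A^H$. The regret is $T$ on that event and nonnegative otherwise. Some choice of $a^*$ attains at least the average.

(b) Assume for simplicity that $32$ divides $T$. Arm $1$ always has loss $\frac12$. In the first sequence arm $2$ always has loss $1$. In the second it has loss $1$ up to time $T/4$ and loss $0$ afterwards. The algorithm plays arm $2$ with probability $1/(1+e^{\eta G_t})$, where $G_t=\sum_{u<t}(Q_u(2)-Q_u(1))\le t$.

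If $\eta\le32\log T/T$, this probability is at least $\frac14$ for all $t\le T/(32\log T)$. The first sequence then gives the claim.

Otherwise consider the run on the first sequence, and let $\tau$ be the first play of arm $2$. Up to time $\tau$ we have $G_t\le0$, so $\Pr(\tau>T/32)\le2^{-T/32}$. The increments of $G$ are at least $-\frac12$ up to time $\tau$ and at least $\frac12$ afterwards. If $\tau\le T/32$, then $G_t\ge T/8-\tau\ge T/16$ for all $t>T/4$, and arm $2$ has probability at most $T^{-2}$ in each of these rounds.

So with probability $1-o(1)$ arm $2$ is never played after time $T/4$. On this event the runs on the two sequences coincide. On the second sequence the learner then loses at least $T/2$, while arm $2$ loses $T/4$. Hence $\bar R_T\ge(\frac14-o(1))T$.
\end{proof}

\subsection{Discounted MDPs}
\begin{proof}[Proof of Theorem~\ref{thm:disc}]
We have $n\ge\max\{B,2\}$. If $T<Nn$, the claimed bound exceeds $B$ and is trivial. Assume $T\ge Nn$ and put $\epsilon=\eta B$. Then $\epsilon\ge1/(2T)\ge\gamma^n$ and $\lambda=2\epsilon n$.

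All entries and targets lie in $[0,B]$. Entry $x$ follows \eqref{eq:forget} with $p_t=d^{\pi_t}(x)$ and $\bar y_t=\ell(x)+\gamma PV_t(x)$, where $V_t(s)=\sum_a\pi_t(a\mid s)Q_t(s,a)$.

We check the hypothesis of Lemma~\ref{lem:exp}. Since $\pi_{t+1}\ge e^{-\epsilon}\pi_t$, the probability of a path with $\tau$ actions is multiplied by at least $e^{-\epsilon\tau}\ge e^{-\epsilon n}(1-\epsilon(\tau-n)_+)$. As $\E[(\tau-n)_+]=B\gamma^n\le B\epsilon$,
\[
p_{t+1}\ge e^{-\lambda/2}(p_t-B\epsilon^2).
\]
With $\zeta=\lambda/(4\alpha)\ge\epsilon n/2$ we have $(e^{\lambda/2}-1)\zeta\ge\epsilon^2n^2/2\ge B\epsilon^2$. Hence $p_{t+1}+\zeta\ge e^{-\lambda/2}(p_t+\zeta)$. Lemma~\ref{lem:exp} and Jensen's inequality give $\E[\sum_t(Q_t(x)-\bar y_t(x))]\le0$ for every $x$.

Let $\rho$ be the initial distribution. The discounted form of \eqref{eq:vd} is $J(\pi)-\ip{\rho,V_t}=B\ip{d^\pi,\bar y_t-V_t}$. Apply it to $\pi_t$ and to an optimal policy $\pi^*$:
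\[
\frac{J(\pi_t)-J(\pi^*)}B=\ip{d^{\pi_t},\bar y_t-Q_t}+\ip{d^{\pi^*},V_t-Q_t}+\ip{d^{\pi^*},Q_t-\bar y_t}.
\]
Sum over $t$ and take expectations. Lemma~\ref{lem:cost} bounds the first term, \eqref{eq:hedge} bounds the second, and the third is nonpositive. The total is at most
\[
NB(1+\lambda T)+\frac{\log A}\eta+\frac{\eta B^2T}8\le NB+\Big(3+\frac1{32}\Big)B\sqrt{NnT\log A}\le4B\sqrt{NnT\log A},
\]
where the last step uses $N\le\sqrt{NnT}/n$. Multiply by $B/T$.
\end{proof}

\section{Missing proofs of Section~\ref{sec:ts}}\label{app:lower}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ts}]
The proof of Theorem~5.1 of \citet{auer02} shows the following, for an absolute constant $c_0>0$. For all $n\ge A\ge2$ there is a prior on $A$-armed Bernoulli bandits under which every randomized strategy has average pseudo-regret at least $c_0\sqrt{nA}$ in $n$ rounds.

Put $S'=S-H+1\ge S/2$ states in layer $2$ and one state in every other layer. Let each action at $s_1$ lead to a uniformly random state of layer $2$. Let $n=\lfloor T/S'\rfloor\ge A$. Give each state of layer $2$ an independent bandit drawn from the prior, and set all other losses to zero.

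Fix such a state. Condition on the sequence of states visited in layer $2$ and on all losses at the other states. The learner is then a randomized strategy for the bandit at the fixed state. The median of a binomial variable is at least the integer part of its mean, so this state is visited at least $n$ times with probability at least $\frac12$. Every visit contributes a nonnegative gap. Summing over the states and using $n\ge T/(2S')$, the average pseudo-regret is at least $\frac12S'c_0\sqrt{nA}\ge\frac{c_0}4\sqrt{SAT}$. The losses of each instance are i.i.d., so the bound holds for stochastic and adversarial losses alike.
\end{proof}

\end{document}
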